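\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}
\title{The Exact Price of Sparse and Quantized Communication in Distributed Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that must identify an unknown state among finitely many hypotheses, and that may communicate only on a sparse schedule. For this problem, Mitra, Richards, Bagchi and Sundaram obtained learning rates governed by a single informative agent and reduced by distance or by quantization. We determine the best possible decay of false beliefs for \emph{every} schedule, among rules that are unlikely to assign a small belief to the truth. One event-triggered rule attains it at all agents and for all hypotheses simultaneously. The rule uses one-bit messages whose number grows as slowly as desired, needs no prior knowledge of the network beyond each agent's neighborhood, and remains optimal over noisy links with acknowledgments. For noiseless links and gaps that grow by a factor $p$, it raises the rate $\max_v K_v p^{-2d(v,i)}$ to the optimal value $\sum_v K_v p^{-d(v,i)}$, where $K_v$ is the relative entropy of agent $v$ and $d$ is the graph distance. We then remove the acknowledgments, and show that silence is no longer free. For every duty cycle below an explicit threshold that depends only on the channels, we give a single-letter description of all the learning rates that can be achieved.
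\end{abstract}

\section{Introduction}
A battery-powered device often spends more energy on its radio than on sensing or computing. Networks of such devices therefore wake their radios rarely, transmit in only some of the waking periods, and keep their messages short. Each of these savings may slow down the task that the network was deployed for. This paper quantifies the slowdown exactly for distributed inference.

In this problem, each of $n$ agents observes private signals whose law depends on an unknown state $\ts$, which is one of $m$ hypotheses. An agent's own signals may be insufficient to identify $\ts$, so it consults its neighbors in a graph \cite{jad,lalitha,nedic,minrule}. Agent $i$ maintains a belief $\mu_{i,t}$ over the hypotheses, and one asks how fast $\mu_{i,t}(\theta)$ decays for a false hypothesis $\theta$. Let $K_v$ be the relative entropy between the signal laws of agent $v$ under $\ts$ and $\theta$. The main theorem of Mitra, Richards, Bagchi and Sundaram \cite[Theorem 1]{source} gives an event-triggered rule with real-valued messages for which
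\begin{equation}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\ \geq\ \max_{v}\alpha^{d(v,i)}K_v\quad\text{a.s.}
\label{eq:old}
\end{equation}
Here $\alpha\in(0,1]$ depends on the schedule. It equals $1$ if the gaps between communication times grow polynomially, and $p^{-2}$ if they grow geometrically with ratio $p$. With $B$ bits per hypothesis available at every step, they obtain the rate $\min\{B\log 2,\max_vK_v\}$ \cite[Theorem 3]{source}.

These bounds lose in three ways: they credit only one agent, they decay with distance, and they are capped by the message length. \emph{Which of these losses are forced by the communication constraints, and how does the answer change when a receiver cannot reliably tell silence from a transmission?}

\subsection{Contributions}
The question needs a normalization, because raising all beliefs to a large power inflates any positive rate \cite{scala}. We call a rule \emph{calibrated} if the probability that the belief on the truth ever falls to $\delta$ is $O(\delta)$. Bayesian posteriors are calibrated, and so are all the rules in \cite{source}.

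Our first contribution is an event-triggered rule with one-bit messages, described in Section \ref{sec:algo}. Theorem \ref{thm:main} shows that it is calibrated, and that on every infinite schedule
\[
-\log\mu_{i,t}(\theta)=(1+o(1))\,\Phi_{i,t}\quad\text{a.s.},
\]
where $\Phi_{i,t}$ is the value of an explicit cut problem in space and time. The theorem covers noiseless links, noisy links with acknowledgments, and any mixture of the two. It remains sharp when $\Phi_{i,t}$ oscillates or is sublinear in $t$. The number of transmissions can be made to grow more slowly than any given unbounded function.

Our second contribution is the matching converse, Theorem \ref{thm:converse}. In the noiseless setting of \cite{source}, it applies to every calibrated rule, even one that knows the whole model and sends unlimited messages. Thus the maximum in \eqref{eq:old} can be replaced by a sum, the factor $p^{-2d(v,i)}$ by $p^{-d(v,i)}$, and the cap $B\log2$ removed, and nothing more can be gained (Corollary \ref{cor:ideal}). Over noisy links, geometric schedules allow an uninformative agent only polynomial decay, and we find the exponent (Corollary \ref{cor:noisy}).

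Our third contribution concerns noisy links without acknowledgments, when each link may carry transmissions during a fraction $\rho$ of the time. Theorem \ref{thm:duty} characterizes all simultaneously achievable rates for $\rho\leq\rho_0$, where $\rho_0$ depends only on the channels. For identical binary symmetric channels, $\rho_0=1/5$. The answer is a minimum over assignments of hypotheses to agents. It differs from the usual cut-set bound: links directed \emph{away} from the learner contribute just as links directed towards it do.

\subsection{Related Work}
The closest work is \cite{source}, which builds on the min-rule of \cite{minrule} and its time-triggered version \cite{timetrig}. These papers credit the single best source, and they do not bound the rates of arbitrary rules. With communication at every step, Toghani and Uribe \cite{toghani} obtain the average rate $n^{-1}\sum_vK_v$ from compressed beliefs, and a rescaled log-linear rule with real-valued messages obtains $\sum_vK_v$; see \cite{scala}. Carpentiero \emph{et al.} \cite{carp} bound the error probability of any decentralized rule by that of the Bayesian decision based on all data that could have reached the agent. For noiseless links, our converse expresses the same principle on a sparse schedule.

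Detection over noisy links has been studied for one sensor \cite{sreekumar} and for consensus schemes \cite{jakovetic}. Ling and Scarlett \cite{ling} give max-flow bounds on the error exponent for sending a few bits from one node across a noisy network. Most relevant to us are \cite{bounhar,adamou}, which treat two hypotheses and one noisy one-way link under a sublinear cost or a covertness constraint. Their sensor stays idle on typical data and otherwise repeats a fixed symbol, and we borrow this device. With independent observations and the constraint imposed under both hypotheses, their exponent over a channel with positive transition probabilities reduces to the local one. This is the one-link precursor of the case $\rho=0$ of Theorem \ref{thm:duty}.

Several other ingredients are classical. Following a tentative message by a confirmation phase comes from feedback coding \cite{burnashev,yamamoto}. Our link test is Page's CUSUM \cite{page}. Checking a global description by comparing copies between neighbors is an idea from proof labeling \cite{korman}, and recovery by resets comes from self-stabilization \cite{awerbuch}. Cuts in time-expanded graphs go back to Ford and Fulkerson \cite{ford}. Our converses adapt the cut-and-paste arguments of communication complexity.

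\section{Model and Problem Formulation}
\label{sec:model}
\textbf{Network Model:} The agents $\V=\{1,\ldots,n\}$, $n\geq2$, form a connected undirected graph with distance $d(\cdot,\cdot)$. Each edge gives two directed \emph{links} $(u,v)$ and $(v,u)$, and $\Lk$ is the set of links. Links can be used only at the times of a commonly known infinite \emph{schedule} $\I=\{t_1<t_2<\cdots\}\subseteq\mathbb{N}_+$. We call $t_j$ the time of \emph{slot} $j$. Let $N(r,r')$ be the number of slots with $r<t_j<r'$, and put $N_t=N(0,t)$.

\textbf{Observation Model:} We use the model of \cite{source}. The hypothesis set is $\Theta=\{\theta_1,\ldots,\theta_m\}$. Under the law $\Pb^{\theta}$, agent $v$ observes at each time $t\geq1$ a signal $s_{v,t}$ with law $l_v(\cdot|\theta)$. Signals take finitely many values, all likelihoods are positive, and signals are independent across agents and times. We write
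\[
K_v(\theta',\theta)=D\big(l_v(\cdot|\theta')\,\|\,l_v(\cdot|\theta)\big),\qquad
L_{v,t}(\theta',\theta)=\sum_{r=1}^{t}\log\frac{l_v(s_{v,r}|\theta')}{l_v(s_{v,r}|\theta)}.
\]
The true state is $\ts$, and ``a.s.'' refers to $\Pb^{\ts}$. When a false hypothesis $\theta$ is fixed, $K_v$ stands for $K_v(\ts,\theta)$, and $v$ is a \emph{source} if $K_v>0$. The following assumption is in force throughout.

\begin{assumption}(\textbf{Global Identifiability}) Whenever $\theta'\neq\theta$, some agent $v$ has $K_v(\theta',\theta)>0$.
\end{assumption}

\textbf{Link Model:} Each link $e$ is a memoryless channel $W_e$ with its own independent noise. Its inputs include an \emph{idle} symbol $0$, and any other input counts as a \emph{transmission}. Links are of two kinds.
\begin{itemize}
\item An \emph{ideal} link delivers its input unchanged. It has at least two non-idle symbols, that is, it can carry a one-bit message. One of them is named the \emph{alarm} $a_e$. We set $c_e=\infty$. All links in \cite{source} are ideal.
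\item A \emph{noisy} link has finite alphabets and positive transition probabilities, and its output law is not the same for all inputs. With $D_e(x,x')=D(W_e(\cdot|x)\|W_e(\cdot|x'))$, we set
\[
c_e=\max_xD_e(0,x)>0,\qquad \bar c_e=\max_{x,x'}D_e(x,x').
\]
The alarm $a_e$ is a maximizer in the definition of $c_e$, and $\lambda_e(y)=\log[W_e(y|0)/W_e(y|a_e)]$.
\end{itemize}
A link is \emph{acknowledged} if its sender also learns each output. Ideal links are automatically acknowledged.

The \emph{view} of an agent at time $t$ consists of its private randomness, its signals up to time $t$, and the outputs at times before $t$ of its incoming links and its acknowledged outgoing links. A \emph{rule} specifies, as functions of this view, a probability vector $\mu_{i,t}$ on $\Theta$ and, if $t\in\I$, the inputs of the outgoing links. As in \cite{source}, a message sent at time $t$ first affects beliefs at time $t+1$.

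\begin{definition}(\textbf{Calibration}) A rule is calibrated with constant $C<\infty$ if
\begin{equation}
\Pb^{\theta}\Big(\inf_{t}\mu_{i,t}(\theta)\leq\delta\Big)\leq C\delta\qquad\forall i\in\V,\ \theta\in\Theta,\ \delta>0.
\label{eq:cal}
\end{equation}
The constant may depend on the model.
\end{definition}

Under \eqref{eq:cal}, an agent can permanently discard any hypothesis whose belief reaches $\delta$, at risk at most $C\delta$. Our \textbf{goal} is to find the fastest decay of false beliefs that is compatible with this guarantee.

\begin{remark}
The three rules of \cite{source} are calibrated. They form a belief on $\theta$ by taking a minimum of earlier beliefs, possibly rounded up, and of a local Bayesian posterior $\pi_{v,t}(\theta)$, and then dividing by a number that is at most $1$. By induction, no belief on $\theta$ is smaller than the least of the initial beliefs and the posteriors $\pi_{v,r}(\theta)$ seen so far. Under $\Pb^\theta$, each $1/\pi_{v,t}(\theta)$ is a nonnegative martingale. Ville's inequality (Appendix \ref{app:A}) and a union bound over $v$ give \eqref{eq:cal}.
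\end{remark}

\section{An Event-Triggered Learning Rule with One-Bit Messages}
\label{sec:algo}
In this section and the next, all links are acknowledged. An agent knows its own likelihoods, its own index, the indices of its neighbors, and the channels of its incident links.

Fix positive integers $J_1,J_2,\ldots$ with $J_{k+1}\geq2J_k+k^3$. \emph{Epoch} $k$ consists of slots $J_k,\ldots,J_{k+1}-1$. Its first $k^3$ slots are \emph{talk slots}, and the others are \emph{watch slots}. Let $T_k=t_{J_k}$, and let $T'_k$ be the time-step just after the last talk slot of the epoch.

$\bullet$ \textbf{Announcements:} Let $\hat\theta_{v,t}$ be the first hypothesis that maximizes the likelihood of $s_{v,1},\ldots,s_{v,t}$. The epoch-$k$ \emph{record} of agent $v$ lists its index, the indices $u$ of its neighbors, and the numbers
\[
\tilde K_v(\theta)=\lfloor kK_v(\hat\theta_{v,T_k},\theta)\rfloor/k\quad(\theta\in\Theta),\qquad \tilde c_{uv}=\lfloor kc_{uv}\rfloor/k,
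\]
with $\tilde c_{uv}=\infty$ for an ideal link. A \emph{table} is a finite set of records. Tables are written in a fixed prefix-free code with integers in binary, and padded to $k$ bits. For a fixed model, any set of genuine epoch-$k$ records needs $O(\log k)$ bits. A table that does not fit is sent as the empty table, and a meaningless word is read as the empty table.

Each agent begins the epoch with a table containing only its own record. The talk slots form $k$ rounds. In each round, the agent sends its current table on every outgoing link, repeating each bit $k$ times. Bit $0$ is the idle symbol. Bit $1$ is $a_e$ on a noisy link, and a non-idle symbol other than $a_e$ on an ideal link. Bits are decoded by maximum likelihood, with ties resolved to $0$. After each round but the last, the agent adds all decoded records to its table.

At time $T_k'$, the agent performs an \emph{audit}. The audit passes if (a) its table has exactly one record for each index mentioned in it, and (b) the table decoded in the last round on each incident link, incoming or outgoing, equals its own. Acknowledgments make (b) checkable. Whatever errors have occurred,
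\begin{equation}
\text{two neighbors that both pass the audit hold the same table.}
\label{eq:audit}
\end{equation}

$\bullet$ \textbf{Communication Strategy:} The \emph{local test} of agent $v$ passes at time $t$ if
\begin{equation}
\hat\theta_{v,t}=\hat\theta_{v,t-1}\quad\text{and}\quad
\big|L_{v,t}(\hat\theta_{v,t},\theta)-tK_v(\hat\theta_{v,t},\theta)\big|\leq t^{2/3}\quad\forall\theta\in\Theta.
\label{eq:local}
\end{equation}
Each link is either \emph{open} or \emph{closed}, and is initially closed. At each time $T_k$, before the slot is used, every closed link is opened and its counter $U_e$ is set to $0$. An open ideal link closes when it delivers $a_e$. An open noisy link with output $y$ in a watch slot $j$ updates
\begin{equation}
U_e\leftarrow\max\{0,\ U_e+c_e-\lambda_e(y)\},
\label{eq:cusum}
\end{equation}
and closes if $U_e>j^{2/3}$. Both endpoints can track these states.

An agent \emph{resets} at time $t$ if its local test or its audit fails at $t$, or if one of its incoming links closed in a slot at time $t-1$. A reset is only an event; it erases no signals. An open link $(u,v)$ is \emph{flagged} at time $t$ if $u$ has reset between the link's most recent opening and $t$, both ends included. A flagged link is fed the alarm in every slot, including talk slots. An open unflagged link carries the announcements in talk slots. All other inputs are idle.

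$\bullet$ \textbf{Belief-Update Strategy:} Epoch $k$ is \emph{valid} for agent $i$ at time $t$ if $t\geq T_k'$ and $i$ has not reset during $[T_k,t]$. An epoch can stay valid after it ends. For a valid epoch, let $\tilde\V$ be the set of indices in the agent's epoch-$k$ table, let $\tilde\Lk$ be the set of pairs $(u,v)$ with $u$ listed in the record of $v$, and put $q=|\tilde\V|+|\tilde\Lk|$. Using the numbers in that table, define
\begin{equation}
\Psi^k_{i,t}(\theta)=\min_{\tau}\Big\{\sum_{v\in\tilde\V}\big[\tilde K_v(\theta)(\tau_v-T_k')-2\tau_v^{2/3}\big]_+
+\sum_{(u,v)\in\tilde\Lk}\tilde c_{uv}\tilde N_{uv}(\tau_u,\tau_v)\Big\}.
\label{eq:psi}
\end{equation}
The minimum is over integers $\tau_v\in[T_k',t]$ with $\tau_i=t$. Here $\tilde N_{uv}=N$ if $\tilde c_{uv}=\infty$; otherwise $\tilde N_{uv}$ counts only the watch slots in the open interval. We use $\infty\cdot0=0$. Put
\begin{equation}
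Z^k_{i,t}(\theta)=(1-1/N_t)\Psi^k_{i,t}(\theta)-q\big(N_t^{2/3}+2\log N_t\big)-3\log(N_t+1).
\label{eq:score}
\end{equation}
Let $Z_{i,t}(\theta)$ be the maximum of $0$ and of $Z^k_{i,t}(\theta)$ over the valid epochs. The belief is
\begin{equation}
\mu_{i,t}(\theta)=\frac{e^{-Z_{i,t}(\theta)}}{\sum_{\theta'\in\Theta}e^{-Z_{i,t}(\theta')}}.
\label{eq:belief}
\end{equation}

\begin{algorithm}[t]
\caption{\textbf{(Announce-and-Watch Rule)} Steps of agent $i$ at time $t$}
\label{algo:one}
\begin{algorithmic}[1]
\State Process the outputs of time $t-1$, if any, and update tables, counters and link states.
\State Observe $s_{i,t}$ and run the local test \eqref{eq:local}.
\State If $t=T_k$, open the closed links and start a new table. If $t=T_k'$, perform the audit.
\State Determine whether a reset occurs, and update the flags.
\State Form $\mu_{i,t}$ by \eqref{eq:psi}--\eqref{eq:belief}.
\State If $t\in\I$, send alarms on flagged links and, in a talk slot, announcements on the other open links.
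\end{algorithmic}
\end{algorithm}

$\bullet$ \textbf{Intuition:} The agents announce how fast their evidence grows, and afterwards raise an alarm only if this description stops being accurate. Continued silence then lets agent $i$ extrapolate. Suppose that $\theta$ is true and that $i$ hears no alarm up to time $t$. Let $\tau_v$ be the last time before agent $v$ resets. The signals of $v$ must have imitated the announced behavior until $\tau_v$, and noise must have hidden the alarm on $(u,v)$ between $\tau_u$ and $\tau_v$. The minimum in \eqref{eq:psi} is the cost of the cheapest such coincidence. A corrupted table does no harm, since a false record is separated from $i$ by agents that have reset.

\section{Theoretical Guarantees for Algorithm \ref{algo:one}}
\label{sec:results}
For an agent $i$ and a false hypothesis $\theta$, define
\begin{equation}
\Phi_{i,t}=\min_{\substack{\tau\in\{0,\ldots,t\}^{\V}\\ \tau_i=t}}\Big\{\sum_{v\in\V}K_v(\ts,\theta)\,\tau_v+\sum_{(u,v)\in\Lk}c_{uv}N(\tau_u,\tau_v)\Big\}.
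\label{eq:phi}
\end{equation}
This number is finite, as the choice $\tau\equiv t$ shows. The next two theorems are proved in Appendix \ref{app:A}.

\begin{theorem}
\label{thm:main}
Suppose that all links are acknowledged. Let $\I$ be any infinite schedule and $h$ any positive, non-decreasing, unbounded function. Choose the $J_k$ so that $h(T_k)\geq k^5$. Then Algorithm \ref{algo:one} has the following properties, whichever state $\ts$ is true.
\begin{itemize}
\item \textbf{(Calibration)}: Inequality \eqref{eq:cal} holds with $C=m$.
\item \textbf{(Consistency)}: For every $i\in\V$, $\mu_{i,t}(\ts)\to1$ a.s.
\item \textbf{(Exact Decay of False Beliefs)}: For every $i\in\V$ and $\theta\neq\ts$,
\begin{equation}
\lim_{t\to\infty}\frac{-\log\mu_{i,t}(\theta)}{\Phi_{i,t}}=1\quad a.s.
\label{eq:exact}
\end{equation}
\item \textbf{(Sparsity)}: Almost surely, there are $o(h(t))$ transmissions up to time $t$, each of at most one bit.
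\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:converse}
Consider any calibrated rule on acknowledged links; it may depend on the entire model. Suppose that each noisy link with $\bar c_e>c_e$ carries $o(N_t)$ transmissions before time $t$, a.s. Then, for every $i\in\V$ and $\theta\neq\ts$,
\[
\limsup_{t\to\infty}\frac{-\log\mu_{i,t}(\theta)}{\Phi_{i,t}}\leq1\quad a.s.
\]
\end{theorem}

Theorem \ref{thm:converse} does not restrict the use of ideal links or of binary symmetric links. We now evaluate $\Phi_{i,t}$, beginning with the setting of \cite{source}. There, $t_1=1$ and $t_{j+1}-t_j=g(j)$ for a continuous non-decreasing $g\geq1$. With $G(z)=\int_1^zg$, the parameter in \eqref{eq:old} is $\alpha=\lim_{z\to\infty}G(z-2)/G(z)$, which is assumed to exist and be positive.

\begin{corollary}
\label{cor:ideal}
Suppose that all links are ideal. Algorithm \ref{algo:one} achieves
\begin{equation}
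\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=\liminf_{j\to\infty}\sum_{v\in\V}\frac{t_{j-d(v,i)}}{t_j}K_v\quad a.s.,
\label{eq:idealrate}
\end{equation}
and no calibrated rule achieves more. In particular:
\begin{itemize}
\item[(i)] If $t_{j+1}/t_j\to p\in[1,\infty)$, the optimal rate is $\sum_vp^{-d(v,i)}K_v$.
\item[(ii)] On every schedule covered by \eqref{eq:old}, the optimal rate is at least
\[
K_i+\sum_{v\neq i}\alpha^{\lfloor d(v,i)/2\rfloor+1}K_v\ \geq\ \sum_{v}\alpha^{d(v,i)}K_v.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $j>n$ and $t_{j-1}<t\leq t_j$. A vector $\tau$ has finite cost exactly when no link $(u,v)$ has a slot strictly between $\tau_u$ and $\tau_v$. Induction on distance shows that this forces $\tau_v\geq t_{j-d(v,i)}$ for $v\neq i$, and equality for all such $v$ is feasible. Hence $\Phi_{i,t}=K_it+\sum_{v\neq i}K_vt_{j-d(v,i)}$. On this range of $t$, the ratio $\Phi_{i,t}/t$ is least at $t=t_j$. This gives \eqref{eq:idealrate} and (i). For (ii), monotonicity of $g$ gives $G(j-1)\leq t_j\leq1+G(j)$. Thus $t_{j-d}/t_j\geq G(j-d-1)/(1+G(j))$, and it remains to note that $d+1\leq2(\lfloor d/2\rfloor+1)$.
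\end{proof}

For $\Cut\subseteq\V$, write $K(\Cut)=\sum_{v\in\Cut}K_v$, and let $c(\Cut)$ be the sum of $c_e$ over the links entering $\Cut$.

\begin{corollary}
\label{cor:noisy}
Suppose that all links are noisy and acknowledged.
\begin{itemize}
\item[(i)] If the schedule has period $P$, then $\Phi_{i,t}/t\to\min_{\Cut\ni i}\{K(\Cut)+c(\Cut)/P\}$.
\item[(ii)] If $N_t=o(t)$ and $i$ is not a source, then $\Phi_{i,t}/N_t\to c_i^*$, where $c_i^*=\min\{c(\Cut):i\in\Cut,\ K(\Cut)=0\}$. In particular, if $t_{j+1}/t_j\to p>1$, then Algorithm \ref{algo:one} gives $\mu_{i,t}(\theta)=t^{-c_i^*/\log p+o(1)}$ a.s.
\end{itemize}
\end{corollary}
\begin{proof}
Given $\tau$, let $\Cut_r=\{v:\tau_v>r\}$ for $0\leq r<t$. These sets contain $i$, and they are constant on each of at most $n$ intervals. The cost of $\tau$ is
\[
\sum_{r=0}^{t-1}K(\Cut_r)+\sum_{r\in\I,\ r<t}c(\Cut_r)+O(1),
\]
where the error comes from the at most $n$ values of $r$ that equal some $\tau_u$. Summing over each interval gives the lower bound in (i). In both parts, a constant $\Cut_r$ gives the upper bound. In (ii), this upper bound implies that a minimizer has $\tau_v=O(N_t)$ at every source. Since the schedule has density zero, only $o(N_t)$ slots precede such a time. Each remaining slot contributes at least $c_i^*$.
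\end{proof}

We comment on what these results say about \eqref{eq:old}.

$\bullet$ \textbf{The price of sparsity:} On ideal links, the only unavoidable loss is the age of the freshest signal that can reach an agent. Polynomial gaps therefore allow the centralized rate $\sum_vK_v$. For geometric gaps, Corollary \ref{cor:ideal} improves on \eqref{eq:old} by the factor $p^{d(v,i)}$ even when $v$ is the only source. Under any amount of noise the picture changes: once the gaps tend to infinity, an uninformative agent no longer learns exponentially fast.

$\bullet$ \textbf{The price of quantization:} To first order, there is none. On any schedule, one bit per message for all $m$ hypotheses together is as good as unlimited messages. Both quantized rules in \cite{source} have guarantees that are capped in terms of the number of bits, and the second treats only periodic schedules.

$\bullet$ \textbf{What the rule requires:} Unlike the min-rule, Algorithm \ref{algo:one} uses the agents' indices and relies on the independence of their signals. It also needs much more memory and computation. Its calibration holds at all times, but we make no claim that its transient is short.

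\section{A Learning Rule for Unacknowledged Links}
\label{sec:algotwo}
Without acknowledgments, property \eqref{eq:audit} is unavailable. Two neighbors may then be silent for different reasons, and they must spend transmissions to find this out. In this section and the next, $\I=\mathbb{N}_+$, and all links are noisy and unacknowledged. A rule has \emph{duty cycle} $\rho$ if, under every hypothesis, each link almost surely carries at most $\rho t+o(t)$ transmissions up to time $t$. We now allow the agents to know the whole model.

A \emph{$\rho$-signature} is a family $\nu=(\nu_e)_{e\in\Lk}$, where $\nu_e$ is a law on vectors $x=(x_\theta)_{\theta\in\Theta}$ of inputs of $e$, and $\nu_e(x_\theta\neq0)\leq\rho$ for every $\theta$. Define
\begin{align}
D^\nu_e(\theta',\theta'')&=\sum_x\nu_e(x)D_e(x_{\theta'},x_{\theta''}),\nonumber\\
F^\nu(\sigma,\theta)&=\sum_{v\in\V}K_v(\sigma_v,\theta)+\sum_{(u,v)\in\Lk}D^\nu_{uv}(\sigma_v,\sigma_u)\qquad(\sigma\in\Theta^{\V}),\nonumber\\
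R^\nu_i(\theta',\theta)&=\min\{F^\nu(\sigma,\theta):\ \sigma\in\Theta^\V,\ \sigma_i=\theta'\}.
\label{eq:R}
\end{align}
Fix a $\rho$-signature $\nu$. Epoch $k$ now consists of $k^3$ talk steps, followed by $k$ blocks of $M=k^3$ steps each.

$\bullet$ \textbf{Encoding:} In the talk steps, the agents exchange tables as in Section \ref{sec:algo}, with no audit, flags or closed links. Agent $v$ then takes as its \emph{label} $\sigma_v$ the first hypothesis $\theta'$ that minimizes the sum of the entries $\tilde K_u(\theta')$ in its table.

For each link $e$, form a matrix with rows indexed by $\Theta$ and with $M$ columns: take $\lfloor M\nu_e(x)\rfloor$ copies of each vector $x$, and fill the rest with idle columns. Let $w_e(\theta')$ be row $\theta'$. For an extra label $\bot$, let $w_e(\bot)=(a_e,\ldots,a_e)$. In each block, agent $v$ sends $w_e(\sigma_v)$ on each outgoing link $e$. Let $P_e^{\zeta}$ denote the law of the block output of $e$ for the input $w_e(\zeta)$.

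$\bullet$ \textbf{Testing:} After each block, an agent with $\sigma_v\neq\bot$ checks that
\begin{equation}
\sum_{r\in\text{block}}\log\frac{l_v(s_{v,r}|\sigma_v)}{l_v(s_{v,r}|\theta)}\geq MK_v(\sigma_v,\theta)-k^2,
\qquad
\log\frac{P_e^{\sigma_v}(y_e)}{P_e^{\zeta}(y_e)}\geq D(P_e^{\sigma_v}\|P_e^{\zeta})-k^2
\label{eq:tests}
\end{equation}
for all $\theta\in\Theta$, all $\zeta\in\Theta\cup\{\bot\}$, and all incoming links $e$, where $y_e$ is the block output. If any check fails, its label becomes $\bot$ for the rest of the epoch.

\begin{algorithm}[t]
\caption{\textbf{(Signature Rule)} Steps of agent $i$ in epoch $k$; initially $Z_i\equiv0$}
\label{algo:two}
\begin{algorithmic}[1]
\State Exchange tables and choose the label $\sigma_i$.
\State In each of $k$ blocks, send the words $w_e(\sigma_i)$, and then set $\sigma_i=\bot$ if a check in \eqref{eq:tests} fails.
\State If $\sigma_i\neq\bot$ after the last block, add $[k^4R_i^\nu(\sigma_i,\theta)-k^{7/2}]_+$ to $Z_i(\theta)$ for each $\theta$.
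\State At all times, form beliefs from the current $Z_i$ by \eqref{eq:belief}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for Algorithm \ref{algo:two}}
Consider an array of numbers $R_i(\ts,\theta)$, indexed by agents and ordered pairs of distinct hypotheses. We call it \emph{achievable at duty cycle $\rho$} if one calibrated rule with duty cycle $\rho$ satisfies
\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq R_i(\ts,\theta)\quad\Pb^{\ts}\text{-a.s.}
\]
for all indices. Let
\begin{equation}
\rho_0=\min_{(u,v)\in\Lk}\frac{c_{uv}}{c_{uv}+2\bar c_{uv}+2\bar c_{vu}}>0.
\label{eq:rho0}
\end{equation}

\begin{theorem}
\label{thm:duty}
Suppose that $\I=\mathbb{N}_+$ and that all links are noisy and unacknowledged. Let $0\leq\rho\leq\rho_0$. An array $R$ is achievable at duty cycle $\rho$ if and only if $R\leq R^\nu$ entrywise for some $\rho$-signature $\nu$. In that case, Algorithm \ref{algo:two} achieves it. The ``only if'' part holds for all $\rho\in[0,1]$.
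\end{theorem}

The proof is in Appendix \ref{app:B}. For on-off links, a single signature is best for all agents and hypotheses.

\begin{corollary}
\label{cor:onoff}
Suppose in addition that every input alphabet is $\{0,1\}$ and that $\rho\leq\min\{\rho_0,1/m\}$. Put $\chi_e=D_e(0,1)+D_e(1,0)$. Then the largest achievable array is
\begin{equation}
R_i(\ts,\theta)=\min_{\Cut\ni i}\Big\{K(\Cut)+\rho\sum_{\substack{(u,v)\in\Lk\\ u\notin\Cut,\ v\in\Cut}}(\chi_{uv}+\chi_{vu})\Big\}.
\label{eq:onoff}
\end{equation}
\end{corollary}
\begin{proof}
Every $\rho$-signature has $D_e^\nu\leq\rho\chi_e$. Using the label $\ts$ on $\Cut$ and $\theta$ elsewhere shows that $R^\nu$ is at most the right side of \eqref{eq:onoff}. Now give mass $\rho$ to each of the $m$ unit vectors, and the remaining mass to the zero vector. Then $D_e^\nu(\theta',\theta'')=\rho\chi_e$ whenever $\theta'\neq\theta''$. Hence $F^\nu(\sigma,\theta)$ is at least the expression in braces for $\Cut=\{v:\sigma_v=\ts\}$.
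\end{proof}

$\bullet$ \textbf{The value of acknowledgments:} At $\rho=0$, Theorem \ref{thm:duty} gives the rate $K_i$, so cooperation adds nothing to the exponent. On the same channels with acknowledgments, duty cycle zero suffices for the rate $\min_{\Cut\ni i}\{K(\Cut)+c(\Cut)\}$, by Theorem \ref{thm:main} and Corollary \ref{cor:noisy}.

$\bullet$ \textbf{Why the reverse link counts:} If two neighbors hold different labels, noise has to deceive both of them. Otherwise one of them starts an alarm, and for $\rho\leq\rho_0$ an alarm is at least as costly to hide. Alarms occur only finitely often almost surely, so they use none of the duty cycle.

\section{An Example}
Take the path $1-2-3$ from the simulations of \cite{source}. There are two hypotheses, and only agent $1$ is informative, with binary signals, $l_1(0|\theta_1)=0.8$ and $l_1(0|\theta_2)=0.2$. Thus $K_1=0.6\log4\approx0.832$. We evaluate our formulas at agent $3$.

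Suppose first that the links are ideal. With one bit per hypothesis at every step, \cite{source} guarantees the rate $\log2\approx0.693$, whereas Algorithm \ref{algo:one} achieves $K_1$. With doubling gaps, \eqref{eq:old} guarantees $K_1/16$ from real-valued messages, whereas Algorithm \ref{algo:one} achieves the optimum $K_1/4$ from one-bit messages.

Now let each link be binary symmetric with crossover probability $0.1$, so that $c_e=\bar c_e=c=0.8\log9\approx1.758$. With acknowledgments and $\I=\mathbb{N}_+$, the rate is still $K_1$, at duty cycle zero. With acknowledgments and doubling gaps, the optimal decay is polynomial, with exponent $c/\log2\approx2.54$. Without acknowledgments and with $\I=\mathbb{N}_+$, the optimal rate is $\min\{K_1,4\rho c\}$ for $\rho\leq1/5$. The least duty cycle that gives the centralized rate is therefore $K_1/(4c)\approx0.118$.

\section{Conclusion}
We determined the optimal decay of calibrated beliefs on every communication schedule, and attained it with very few one-bit messages. For unacknowledged noisy links, we found the exact trade-off between small duty cycles and learning rates. Several cases remain open. For $\rho>\rho_0$, Theorem \ref{thm:duty} gives only an outer bound, and Algorithm \ref{algo:two} assumes a known model. We have also not treated channels, such as erasure channels, that are neither ideal nor strictly positive.

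\appendices
\section{Proofs pertaining to Section \ref{sec:results}}
\label{app:A}
We use two standard facts. \emph{Ville's inequality} \cite{ville} states that a nonnegative supermartingale $(X_t)$ satisfies $\Pb(\sup_tX_t\geq x)\leq\mathbb{E}X_0/x$ for $x>0$. The \emph{Azuma--Hoeffding inequality} \cite{azuma} states that a sum of $\ell$ martingale differences, each bounded in absolute value by $b$, exceeds $x>0$ with probability at most $e^{-x^2/(2\ell b^2)}$.

To analyze Algorithm \ref{algo:one}, we realize the noise by independent variables $Y^x_{e,j}\sim W_e(\cdot|x)$, one for each noisy link $e$, slot $j$ and input $x$. The actual output is the variable selected by the actual input.

\begin{lemma}
\label{lem:phi}
Let $\kappa>0$ be the least of the numbers $c_e$ and the positive $K_v$. Then $\Phi_{i,t}$ is non-decreasing in $t$, and $\Phi_{i,t}\geq\kappa(N_t-n)$.
\end{lemma}
\begin{proof}
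Replacing each $\tau_v$ by $\min\{\tau_v,t\}$ turns a feasible vector for $t+1$ into one for $t$, and increases no term of \eqref{eq:phi}. For the second claim, fix $\tau$ and a simple path $v_0,\ldots,v_d=i$ from a source. Consider a slot time $r<t$ that differs from every $\tau_{v_\ell}$; there are at least $N_t-n$ of these. Either $r<\tau_{v_0}$, or $\tau_{v_\ell}<r<\tau_{v_{\ell+1}}$ for some $\ell$. Therefore $N_t-n\leq\tau_{v_0}+\sum_\ell N(\tau_{v_\ell},\tau_{v_{\ell+1}})$.
\end{proof}

The next lemma is the main step. It does not assume that the tables were received correctly.

\begin{lemma}
\label{lem:cal}
Under Algorithm \ref{algo:one}, $\Pb^\theta(\sup_tZ_{i,t}(\theta)\geq x)\leq e^{-x}$ for all $i$, $\theta$ and $x>0$.
\end{lemma}
\begin{proof}
Work under $\Pb^\theta$, and fix an epoch $k$ and an integer $N\geq1$. Let $\mathcal{F}$ be generated by the signals up to time $T_k'$ and the noise before time $T_k'$. Let $\mathcal{H}$ be the set of agents that do not reset during $[T_k,T_k']$ and whose epoch-$k$ table equals that of $i$. This table, $q$ and $\mathcal{H}$ are $\mathcal{F}$-measurable. We may assume $i\in\mathcal{H}$, since otherwise epoch $k$ is never valid for $i$. Each $v\in\mathcal{H}$ keeps its own record and passes part (a) of the audit. So $\mathcal{H}\subseteq\tilde\V$, and the table's record of each $v\in\mathcal{H}$ is genuine.

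\textbf{Step 1: Auxiliary variables.} For $v\in\mathcal{H}$, put
\[
\xi_v=\sup_{r\geq T_k'}\big[L_{v,r}(\hat\theta_{v,T_k},\theta)-L_{v,T_k'}(\hat\theta_{v,T_k},\theta)\big]\geq0.
\]
For a noisy link $e$ whose receiver is in $\mathcal{H}$, consider all intervals of slots with times at least $T'_k$ and indices at most $N$, including the empty interval. Let $\xi_e\geq0$ be the largest sum of $\lambda_e(Y_{e,j}^{a_e})$ over the watch slots $j$ of such an interval.

There are at most $q$ of these variables, and they are independent given $\mathcal{F}$. Each summand in them is the logarithm of a likelihood ratio with mean one. By Ville's inequality, with a union bound over the starting slot in the case of $\xi_e$, each variable satisfies $\Pb^\theta(\xi>x\,|\,\mathcal{F})\leq Ne^{-x}$. So it is stochastically dominated by $\log N$ plus a unit exponential variable. With $\beta=1-1/N$, we get
\begin{equation}
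\mathbb{E}^\theta\big[e^{\beta\sum\xi}\,\big|\,\mathcal{F}\big]\leq\big(N^\beta/(1-\beta)\big)^q\leq N^{2q}.
\label{eq:mgf}
\end{equation}

\textbf{Step 2: A pathwise bound.} Suppose that epoch $k$ is valid for $i$ at a time $t$ with $N_t=N$. We claim that
\begin{equation}
\Psi^k_{i,t}(\theta)\leq qN^{2/3}+\textstyle\sum\xi.
\label{eq:path}
\end{equation}
For $v\in\mathcal{H}$, let $\tau_v$ be the largest $r\leq t$ such that $v$ does not reset during $[T_k,r]$. For $v\in\tilde\V\setminus\mathcal{H}$, let $\tau_v=T_k'$. This vector is feasible in \eqref{eq:psi}. If $v\notin\mathcal{H}$, then the term of $v$ and the terms of all pairs $(u,v)$ vanish.

Let $v\in\mathcal{H}$. The estimate $\hat\theta_{v,r}$ is constant on $[T_k,\tau_v]$. Applying \eqref{eq:local} at times $T_k'$ and $\tau_v$, and using that $\tilde K_v$ is rounded down, shows that the term of $v$ is at most $\xi_v$.

Next let $e=(u,v)\in\tilde\Lk$, with $v\in\mathcal{H}$. This is a real link, and it is open at $T_k$. It does not close at any time in $[T_k,\tau_v)$, because $v$ would reset one step later. Moreover, it is flagged at every slot time $r\in(\tau_u,\tau_v)$. Indeed, if $u\in\mathcal{H}$, then $u$ resets at time $\tau_u+1\leq r$. If $u\notin\mathcal{H}$, then $u$ resets during $[T_k,T_k']$, since otherwise \eqref{eq:audit} would place it in $\mathcal{H}$.

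Thus $e$ is fed the alarm in all slots in $(\tau_u,\tau_v)$, and does not close in them. If $e$ is ideal, there is no such slot, and its term vanishes. If $e$ is noisy, \eqref{eq:cusum} shows that the sum of $c_e-\lambda_e(Y^{a_e}_{e,j})$ over the watch slots among them is at most the counter after the last one, which is at most $N^{2/3}$. Hence $\tilde c_e\tilde N_e(\tau_u,\tau_v)\leq N^{2/3}+\xi_e$. This proves \eqref{eq:path}.

\textbf{Step 3: Summation.} Let $X_{k,N}$ be the maximum of $\exp Z^k_{i,t}(\theta)$ over the times $t$ with $N_t=N$ at which epoch $k$ is valid, or $0$ if there is none. By \eqref{eq:score}, \eqref{eq:mgf} and \eqref{eq:path}, $\mathbb{E}^\theta X_{k,N}\leq(N+1)^{-3}$. Validity requires $k\leq N$. So $\mathbb{E}^\theta\sum_{k,N}X_{k,N}\leq\sum_{N\geq1}N(N+1)^{-3}<1$, and Markov's inequality finishes the proof.
\end{proof}

We must also show that resets cannot circulate in the graph forever.

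\begin{lemma}
\label{lem:stable}
Almost surely, in all sufficiently late epochs, all links are open and unflagged, no agent resets, and each agent's final table consists of the $n$ genuine records, with $\tilde K_v(\theta)=\lfloor kK_v(\ts,\theta)\rfloor/k$.
\end{lemma}
\begin{proof}
The following statements hold a.s. by the Borel--Cantelli lemma.

(A) For all large $t$, $\hat\theta_{v,t}$ is the first hypothesis that has the same likelihood at $v$ as $\ts$, and all local tests pass. Indeed, $|L_{v,t}(\ts,\theta)-tK_v|>t^{2/3}$ has probability $e^{-\Omega(t^{1/3})}$, and $L_{v,t}(\ts,\theta)$ vanishes identically when $K_v=0$.

(B) In all late epochs, every bit that is sent in all $k$ of its slots is decoded correctly. Indeed, each link has $k^2$ bit positions per epoch, and for either value of a bit the error probability is $e^{-\Omega(k)}$.

(C) For all large $j$, all $j'\leq j$, all noisy $e$ and $x\in\{0,a_e\}$, the sum of $\lambda_e(Y^x_{e,r})$ over the watch slots $r\in[j',j]$ is within $j^{2/3}$ of its mean. For a given $j$, this fails with probability at most $O(j)e^{-\Omega(j^{1/3})}$.

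The mean of $\lambda_e(Y^0_{e,r})$ is $c_e$, and that of $\lambda_e(Y^{a_e}_{e,r})$ is negative. An open unflagged noisy link has been idle in every watch slot since it opened. Its counter is a maximum of interval sums of $c_e-\lambda_e(Y^0_{e,r})$, so by (C) it does not close in a late slot. An unflagged ideal link never closes.

Put $\Delta=\lceil3(2J_k)^{2/3}/\min\{1,\min_ec_e\}\rceil$ and $j_\ell=J_k+k^3+\ell\Delta$. Since $J_k\geq2^{k-1}$, we have $j_{|\Lk|+1}\leq2J_k<J_{k+1}$ for large $k$. Let $0\leq\ell\leq|\Lk|$. A link that is flagged in slot $j_\ell$ closes before slot $j_{\ell+1}$. For an ideal link this is immediate. A noisy link that stayed open would, by (C), have $U_e\geq\Delta c_e-j^{2/3}>j^{2/3}$ after slot $j=j_{\ell+1}-1$, which is a contradiction. Each link closes at most once per epoch. Hence, for some $\ell\leq|\Lk|$, no link is flagged in slot $j_\ell$.

Now argue by induction over the subsequent slots. If no link is flagged in a slot, then none closes in it. By (A), no agent resets up to the time of the next slot unless an audit fails, and without a reset no link is flagged in that slot either. No audit remains in epoch $k$, so epoch $k+1$ begins with all links open and unflagged. For large $k$, all sets of genuine records fit in a word and there are more than $n$ rounds. By (B), every agent then obtains exactly the $n$ genuine records, and every audit passes. The induction therefore continues through all later epochs.
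\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:main}})
Since $Z_{i,t}\geq0$, \eqref{eq:belief} gives
\begin{equation}
Z_{i,t}(\theta)-Z_{i,t}(\ts)\leq-\log\mu_{i,t}(\theta)\leq Z_{i,t}(\theta)+\log m.
\label{eq:sandwich}
\end{equation}
The right inequality and Lemma \ref{lem:cal} give calibration with $C=m$.

By Lemma \ref{lem:stable}, all but finitely many transmissions occur in talk slots. For $t\in[T_k,T_{k+1})$, there have been at most $k^4\leq h(t)/k$ talk slots. This proves sparsity. Since $J_k\geq2^{k-1}$, the number of talk slots before $t$ is also $O(\log^4N_t)$.

Fix $\theta\neq\ts$, $\epsilon\in(0,1/2)$, and a sample path on which Lemma \ref{lem:stable} holds and $\sup_tZ_{i,t}(\ts)<\infty$. By Lemma \ref{lem:cal}, almost every path qualifies. Choose $k$ so large that epoch $k$ is valid at all times $t\geq T'_k$, its table is genuine, $\tilde K_v(\theta)\geq(1-\epsilon)K_v$ for all $v$, and $\tilde c_e\geq(1-\epsilon)c_e$ for all $e$.

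With this $k$ fixed, the term of $v$ in \eqref{eq:psi} is at least $(1-2\epsilon)K_v\tau_v-O(1)$, uniformly in $\tau_v$. The term of a link $(u,v)$ is at least $(1-\epsilon)c_{uv}N(\tau_u,\tau_v)-O(\log^4N_t)$. Every vector that is feasible in \eqref{eq:psi} is feasible in \eqref{eq:phi}. Therefore
\[
Z_{i,t}(\theta)\geq(1-1/N_t)(1-2\epsilon)\Phi_{i,t}-o(N_t).
\]
By Lemma \ref{lem:phi}, $\Phi_{i,t}\to\infty$ and $N_t=O(\Phi_{i,t})$. As $\epsilon$ is arbitrary, \eqref{eq:sandwich} shows that the limit inferior in \eqref{eq:exact} is at least $1$. Consistency follows. The rule is calibrated and makes $o(N_t)$ transmissions, so Theorem \ref{thm:converse}, which we prove next, bounds the limit superior by $1$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:converse}})
Fix $i$, $\theta\neq\ts$ and $\epsilon>0$. For a large integer $\ell$, let $t=t(\ell)$ be the last time at which $\Phi_{i,t}\leq\ell$; it exists by Lemma \ref{lem:phi}. Let $\tau$ attain the minimum in \eqref{eq:phi} at this time.

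\textbf{Step 1: Two overlapping runs.} Consider two runs $A$ and $B$ of the rule up to time $t$. They share the private randomness, each signal $s_{v,r}$ with $r\leq\tau_v$, and the output of each noisy link $(u,v)$ at each slot time $r$ with $r\leq\tau_u$ or $r<\tau_v$. All other signals and noisy outputs are separate variables in the two runs.

We claim that each agent $v$ has the same view in both runs at every time $r\leq\tau_v$. We use induction on $r$. The signals in this view, and the outputs of noisy incident links at times $r'<r$, are shared. On an ideal link $(v,u)$, the inputs at $r'$ agree by the induction hypothesis for $v$. On an ideal link $(u,v)$, we have $N(\tau_u,\tau_v)=0$ because $\Phi_{i,t}$ is finite. So $r'\leq\tau_u$, and the inputs agree by the induction hypothesis for $u$. This proves the claim. In particular, agent $i$ has the same beliefs in both runs up to time $t$.

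\textbf{Step 2: Two laws.} Generate the variables in time order. Drawing a variable \emph{for run $A$} means using $l_v(\cdot|\ts)$ for a signal, and the channel law at the input of run $A$ for an output. Drawing it \emph{for run $B$} means using $l_v(\cdot|\theta)$ or the input of run $B$. Under both laws $\mathsf{P}$ and $\mathsf{Q}$, an unshared variable is drawn for its own run. Shared variables are drawn for run $A$ under $\mathsf{P}$, and for run $B$ under $\mathsf{Q}$. Then $A$ has law $\Pb^{\ts}$ under $\mathsf{P}$, and $B$ has law $\Pb^\theta$ under $\mathsf{Q}$.

Write $X^A,X^B$ for the inputs and $Y$ for the shared outputs. The inputs of a link $(u,v)$ agree at times $r\leq\tau_u$, so
\[
\Lambda\triangleq\log\frac{d\mathsf{P}}{d\mathsf{Q}}=\sum_{v:K_v>0}L_{v,\tau_v}(\ts,\theta)+\sum_{e=(u,v)}\ \sum_{r\in\I\cap(\tau_u,\tau_v)}\log\frac{W_e(Y_{e,r}|X^A_{e,r})}{W_e(Y_{e,r}|X^B_{e,r})}.
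\]
Only noisy links occur in the last sum. Thus $\Lambda$ is a sum of at most $\ell/\kappa$ uniformly bounded terms, over a deterministic index set. Under $\mathsf{P}$, the conditional mean of a signal term is $K_v$. That of a link term is $D_e(X^A_{e,r},X^B_{e,r})$, which is at most $c_e$ if $X^A_{e,r}=0$ and at most $\bar c_e$ in any case. So the conditional means sum to at most $\ell+E_t$, where $E_t$ is the sum of $\bar c_e-c_e$ over all transmissions of run $A$ on noisy links before time $t$.

\textbf{Step 3: Change of measure.} In run $A$, let $\mathcal{A}_\ell$ be the event that $E_t\leq\epsilon\ell$ and $\min_{r\leq t}\mu_{i,r}(\theta)\leq e^{-(1+3\epsilon)\ell}$. By Step 1 and calibration of run $B$, we have $\mathsf{Q}(\mathcal{A}_\ell)\leq Ce^{-(1+3\epsilon)\ell}$. With the Azuma--Hoeffding inequality,
\[
\Pb^{\ts}(\mathcal{A}_\ell)\leq\mathsf{P}\big(\Lambda>(1+2\epsilon)\ell,\ E_t\leq\epsilon\ell\big)+e^{(1+2\epsilon)\ell}\mathsf{Q}(\mathcal{A}_\ell)\leq e^{-\Omega(\epsilon^2\ell)}+Ce^{-\epsilon\ell}.
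\]
So only finitely many $\mathcal{A}_\ell$ occur, a.s. By hypothesis and Lemma \ref{lem:phi}, $E_{t(\ell)}=o(N_{t(\ell)})=o(\ell)$ a.s. Hence, for all large $\ell$, $-\log\mu_{i,r}(\theta)<(1+3\epsilon)\ell$ for every $r\leq t(\ell)$. Take $\ell=\lceil\Phi_{i,r}\rceil$, let $r\to\infty$, and then let $\epsilon\downarrow0$ along a sequence.
\end{proof}

\section{Proof of Theorem \ref{thm:duty}}
\label{app:B}
Constants implicit in $O(\cdot)$ may depend on the model, and in Step 1 on the calibration constant. We begin with the bound that underlies calibration of Algorithm \ref{algo:two}.

\begin{lemma}
\label{lem:survive}
Let $\rho\leq\rho_0$. Under $\Pb^\theta$, condition on any history up to the first block of epoch $k$ in which agent $i$ has label $\theta'$. The probability that $i$ keeps this label through the epoch is at most $\exp(-k^4R_i^\nu(\theta',\theta)+O(k^3))$.
\end{lemma}
\begin{proof}
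Call a block \emph{stable} if no label changes after it. Condition on the history at the start of a block, with labels $\sigma$ and $\sigma_i=\theta'$. This history fixes all inputs of the block. Let $\mathcal{H}=\{v:\sigma_v\neq\bot\}$. For each $v\in\mathcal{H}$, take the signal statistic in \eqref{eq:tests} for the true hypothesis $\theta$, and on each incoming link $(u,v)$ take the link statistic for $\zeta=\sigma_u$. These statistics are independent, and the exponential of each has mean one. In a stable block, all of them reach their thresholds. By Markov's inequality, the block is stable with probability at most $\exp(-\Gamma+O(k^2))$, where
\[
\Gamma=M\sum_{v\in\mathcal{H}}K_v(\sigma_v,\theta)+\sum_{(u,v)\in\Lk:\,v\in\mathcal{H}}D(P_{uv}^{\sigma_v}\|P_{uv}^{\sigma_u}).
\]

Let $\sigma'$ be obtained from $\sigma$ by replacing each $\bot$ by $\theta$. We compare $\Gamma$ with $MF^\nu(\sigma',\theta)$. Agents outside $\mathcal{H}$, and links between them, contribute zero to both. For $u,v\in\mathcal{H}$, the link term in $\Gamma$ is $MD^\nu_{uv}(\sigma_v,\sigma_u)+O(1)$. For $u\notin\mathcal{H}$ and $v\in\mathcal{H}$, the word $w_{uv}(\sigma_v)$ has at least $(1-\rho)M$ idle symbols, so
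\[
D(P_{uv}^{\sigma_v}\|P_{uv}^{\bot})\geq(1-\rho)Mc_{uv}\geq2\rho M(\bar c_{uv}+\bar c_{vu})\geq M\big[D^\nu_{uv}(\sigma_v,\theta)+D^\nu_{vu}(\theta,\sigma_v)\big].
\]
The second inequality follows from \eqref{eq:rho0}. The third holds because any two coordinates of a signature are both idle with probability at least $1-2\rho$. This single term therefore covers both directions of the edge. We conclude that $\Gamma\geq MF^\nu(\sigma',\theta)-O(1)\geq MR_i^\nu(\theta',\theta)-O(1)$.

Each label changes at most once per epoch, so at least $k-n$ blocks are stable. For $k>n$, a union bound over the choice of $k-n$ blocks, with successive conditioning, bounds the required probability by
\[
2^k\exp\big((k-n)[-k^3R^\nu_i(\theta',\theta)+O(k^2)]\big).
\]
This has the stated form. The cases $k\leq n$ are absorbed in the constant.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:duty}})
\textbf{Step 1: Necessity.} Let $\rho\in[0,1]$, and take a rule that achieves $R$ at duty cycle $\rho$. Let $\mathsf{P}$ be the law of $m$ independent runs of it, indexed by $\vartheta\in\Theta$, in which run $\vartheta$ has true state $\vartheta$. Let $X^\vartheta_{e,r}$ denote their inputs, and let $\nu_{e,t}$ be the empirical law of the vectors $(X^\vartheta_{e,r})_{\vartheta\in\Theta}$ for $r\leq t$. Write $\nu_t=(\nu_{e,t})_e$.

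Fix $i$, $\ts\neq\theta$, and $\sigma\in\Theta^\V$ with $\sigma_i=\ts$. Define a law $\mathsf{Q}$ by changing only the following conditional laws of $\mathsf{P}$, for each agent $v$. In run $\sigma_v$, its signals are drawn from $l_v(\cdot|\theta)$, and the output of each incoming link $e=(u,v)$ is drawn from $W_e(\cdot|X^{\sigma_u}_{e,r})$.

Select for each agent $v$ its view in run $\sigma_v$. Without acknowledgments, this view consists only of private randomness, signals and incoming outputs. Under $\mathsf{Q}$, the selected signals follow $\theta$, and each selected output is generated from the input computed by the selected view of its sender. So the selected views have the law of one run under $\Pb^\theta$. In particular, the belief $\mu_t$ that agent $i$ places on $\theta$ in run $\ts$ satisfies $\mathsf{Q}(\mu_t\leq\delta)\leq C\delta$.

Let $\Lambda_t$ be the log-likelihood ratio of $\mathsf{P}$ to $\mathsf{Q}$ for the variables up to time $t$. Its increments are bounded, and their conditional means under $\mathsf{P}$ sum to $tF^{\nu_t}(\sigma,\theta)$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, $\Lambda_t=tF^{\nu_t}(\sigma,\theta)+o(t)$ $\mathsf{P}$-a.s. For each integer $\ell$,
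\[
\mathsf{P}\big(\ell\leq\Lambda_t<\ell+1,\ \mu_t\leq t^{-3}e^{-\Lambda_t}\big)\leq e^{\ell+1}\mathsf{Q}(\mu_t\leq t^{-3}e^{-\ell})\leq eCt^{-3}.
\]
Only $O(t)$ values of $\ell$ are possible, so the sum over $\ell$ and $t$ is finite. Therefore, $\mathsf{P}$-a.s.,
\begin{equation}
-\log\mu_t\leq tF^{\nu_t}(\sigma,\theta)+o(t).
\label{eq:splice}
\end{equation}

There are finitely many choices of $(i,\ts,\theta,\sigma)$, and $\mathsf{P}$ does not depend on them. Pick one sample point at which all the bounds \eqref{eq:splice}, all the rate guarantees and all the duty-cycle constraints hold. By compactness, $\nu_t$ converges along a subsequence to some $\nu$, which is a $\rho$-signature by the duty-cycle constraints. Passing to the limit in \eqref{eq:splice} along this subsequence gives $R_i(\ts,\theta)\leq F^\nu(\sigma,\theta)$ for every choice. Hence $R\leq R^\nu$.

\textbf{Step 2: Calibration of Algorithm \ref{algo:two}.} Let $\rho\leq\rho_0$, and let $z_k$ be the amount added to $Z_i(\theta)$ in epoch $k$. By Lemma \ref{lem:survive},
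\[
\mathbb{E}^\theta[e^{z_k}\mid\text{epochs before }k]\leq1+\epsilon_k,\qquad\epsilon_k=\exp(-k^{7/2}+Ak^3),
\]
for a constant $A$. So $\prod_{j\leq k}e^{z_j}/(1+\epsilon_j)$ is a nonnegative supermartingale, and $C'=\prod_j(1+\epsilon_j)$ is finite. Ville's inequality gives $\Pb^\theta(\sup_tZ_{i,t}(\theta)\geq x)\leq C'e^{-x}$. By \eqref{eq:sandwich}, the rule is calibrated with constant $mC'$. Also, $\sup_tZ_{i,t}(\ts)<\infty$ a.s.

\textbf{Step 3: Rates and duty cycle.} Work under $\Pb^{\ts}$. As in (A) and (B) in the proof of Lemma \ref{lem:stable}, all agents a.s. obtain the genuine table in all late epochs. For large $k$, global identifiability makes $\ts$ the only hypothesis whose entries sum to zero. So all labels are initially $\ts$.

While all labels equal $\ts$, each check in \eqref{eq:tests} compares a sum of $k^3$ independent bounded terms with its mean minus $k^2$. It therefore fails with probability $e^{-\Omega(k)}$. There are $O(k)$ checks per epoch, so a.s. no check fails in any late epoch. In such an epoch, of length $k^3+k^4$, each link carries at most $k^3+\rho k^4$ transmissions, and $Z_i(\theta)$ grows by at least $k^4R_i^\nu(\ts,\theta)-k^{7/2}$. The epoch containing time $t$ has length $o(t)$. Thus the rule has duty cycle $\rho$, and \eqref{eq:sandwich} shows that it achieves $R^\nu$.
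\end{proof}

\end{document}
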